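\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\reg}{\mathcal{R}_G}
\newcommand{\tx}{\tilde x}
\newcommand{\tz}{\tilde z}
\newcommand{\skal}[1]{\langle #1\rangle}
\DeclareMathOperator{\card}{card}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Sharp Separation of Stationary Points for Relaxations of Arbitrary Cardinality/Rank Penalties}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A penalty on cardinality or rank can be made continuous by taking its quadratic envelope. For convex functions of the cardinality, Olsson, Gerosa and Carlsson showed that a well separated stationary point of the relaxed least squares problem is the only sparse one, provided that the RIP constant $\delta$ is below $1/2$. In this paper we treat every non-decreasing penalty and every $\delta<1$. Without assuming separation, we bound the distance between stationary points with the best possible constant. We also find the separation condition that is necessary and sufficient, in the worst case, for uniqueness, and we make it explicit for convex and for concave penalties. The results hold for vectors and matrices. With a hard cardinality bound they cover all stationary points, dense ones included, with no restriction on the norm of the measurement operator.
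\end{abstract}

\section{Introduction}
Many inverse problems become well posed once the unknown is taken to be a sparse vector or a matrix of low rank. Such knowledge can be expressed by minimizing
\begin{equation}
G(\card(x))+\|Ax-b\|^2, \label{eq:prob}
\end{equation}
where $A$ is linear. In the vector case $x\in\R^n$, and $\card$ counts the non-zero elements. In the matrix case $x\in\R^{n_1\times n_2}$, $n=\min(n_1,n_2)$, $\card$ is the rank, and matrices carry the Frobenius norm. The penalty $G:\{0,\dots,n\}\to[0,\infty]$ is any non-decreasing function with $G(0)=0$ and $G(1)<\infty$. Its increments are $g_i=G(i)-G(i-1)$, with $g_i=\infty$ if $G(i)=\infty$. We assume that $A$ has the restricted isometry property (RIP) of order $r\le n$ with constant $\delta\in[0,1)$, that is,
\begin{equation}
(1-\delta)\|v\|^2\le\|Av\|^2\le(1+\delta)\|v\|^2\quad\text{if }\card(v)\le r. \label{eq:rip}
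\end{equation}

Replacing the first term of \eqref{eq:prob} by its quadratic envelope \cite{carlsson,larsson} gives a continuous objective without the shrinking bias of the $\ell_1$ and nuclear norms. The objective is not convex, so one needs to know where its stationary points are. The linear penalty $G(j)=\mu j$ and the fixed cardinality constraint were studied in \cite{ocal,ocb,cgo1,cgo2}. The closest work is by Olsson, Gerosa and Carlsson \cite{ogc}, who consider all convex $G$. Let $x$ be a stationary point of cardinality $k$, put $z=x-A^T(Ax-b)$, and let $\tx,\tz$ hold the magnitudes or singular values of $x,z$ in non-increasing order. Their main result \cite[Theorem 3.2]{ogc} assumes that $\tx_i\notin(0,\sqrt{g_i})$ and
\begin{equation}
\tz_k>\frac{\sqrt{g_k}}{1-\delta},\qquad \tz_{k+1}<(1-\delta)\sqrt{g_k},\qquad \tz_{k+1}<(1-2\delta)\tz_k. \label{eq:old}
\end{equation}
It concludes that all other stationary points have cardinality above $r-k$ and, if $k<r/2$, that $x$ is optimal among points of cardinality below $r/2$.\footnote{The statement in \cite{ogc} asks that no $\tz_i$ lie in $[(1-\delta)\sqrt{g_k},\sqrt{g_k}/(1-\delta)]$. Its proof uses that $\tz_{k+1}$ is below this interval, as in \eqref{eq:old}. Some such condition is needed: for $g=(1,4,4)$, $A=I$, $b=(10,2,0)$, $r=3$ and $\delta=0$, both $(10,0,0)$ and $(10,2,0)$ are stationary.} Dense local minimizers are excluded there under a hard constraint and $\|A\|<1$.

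This theorem needs a convex $G$ and $\delta<1/2$, and it gives no information when \eqref{eq:old} fails. Our main result, Theorem~\ref{thm:main}, removes these three restrictions. It bounds the distance between stationary points for arbitrary $G$ and gives a criterion for uniqueness, and we prove that neither can be improved. Theorems~\ref{thm:convex} and~\ref{thm:concave} evaluate the criterion for convex and concave $G$, and Corollary~\ref{cor:dense} extends the conclusions to dense points. Like the theorem of \cite{ogc}, our results assume both inequalities in \eqref{eq:rip}. They therefore do not contain those results of \cite{cgo1,cgo2} that assume only the lower one.

Several ideas come from earlier work. The role of $z$ goes back to \cite{ocal}. The decomposition of a point into points where the relaxation is tight is \cite[Lemma A.1]{ogc}, and sparse decompositions were used to apply RIP to dense vectors in \cite{cai}. The passage from matrices to signed permutations follows \cite[Proposition 4.5]{cgo2}. Estimating $I-A^TA$ on a union of supports is standard for iterative hard thresholding \cite{blumensath}, where sharp deviation bounds were found in \cite{shen,zhao}. That overestimating the cardinality permits a larger $\delta$ is known for thresholding algorithms \cite{liu,shen} and for factorized low rank problems \cite{mcrae}.

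\subsection{Relaxations}
Let $f(x)=G(\card(x))+\|x\|^2$ and let $f^{**}$ be its convex envelope. The relaxation of \eqref{eq:prob} is
\begin{equation}
F(x)=\reg(x)+\|Ax-b\|^2,\qquad \reg(x)=f^{**}(x)-\|x\|^2. \label{eq:relax}
\end{equation}
A point $x$ is \emph{stationary} if $2z(x)\in\partial f^{**}(x)$, where $z(x)=x-A^T(Ax-b)$. All local minimizers are stationary. We call $x$ \emph{tight} if $f^{**}(x)=f(x)$. For convex $G$ this follows from $\tx_i\notin(0,\sqrt{g_i})$ \cite[Lemma A.2]{ogc}. The thresholding map of $G$ is
\begin{equation}
P(w)=\argmin_u\; G(\card(u))+\|u-w\|^2. \label{eq:P}
\end{equation}
For a vector $w$, the set $P(w)$ consists of the restrictions $w_S$ to those index sets $S$ that maximize $\|w_S\|^2-G(|S|)$. We call such sets \emph{optimal} for $w$.

Every $x$ has a \emph{decomposition} $x=\sum_j\lambda_ju^j$ with $\lambda_j>0$, $\sum_j\lambda_j=1$ and $f^{**}(x)=\sum_j\lambda_jf(u^j)$, see Appendix~\ref{app:prelim}. We call the $u^j$ \emph{atoms}. A \emph{block of order $r$} is a coordinate subspace of dimension at most $r$. In the matrix case it is the space of matrices whose column and row spaces lie in two given subspaces of dimension at most $r$.

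We say that $x'$ is \emph{adjacent} to $x$ if it has a decomposition such that $x$ and any two atoms lie in a common block of order $r$. With $k=\card(x)$, this holds if $x$ and $x'$ lie in such a block, and hence if $\card(x')\le r-k$. It also holds if all atoms of $x'$ have cardinality at most $(r-k)/2$, however dense $x'$ is.

\section{Motivation}\label{sec:motivation}
Convexity of $G$ means that each new element costs at least as much as the previous one. The penalties of model selection behave in the opposite way. They grow like $j\log(en/j)$, which is what allows them to adapt to an unknown cardinality \cite{birge}. We would therefore like a theory that includes concave penalties, possibly followed by a hard constraint. It should also say something when a few elements are close to a threshold, which cannot be avoided if the signal has weak components.

A second issue is dense stationary points. As observed in \cite{ogc}, they can occur when $G$ is finite and $A$ has a dense null vector, so a hard constraint or a bound on the objective value is needed to exclude them. The additional assumption $\|A\|<1$ is costly, however. In the vector case, taking the trace of $A^TA$ shows that it forces $A$ to have more than $(1-\delta)n$ rows.

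Both issues can be handled by looking at one atom. If $x'$ is stationary, all its atoms lie in $P(z(x'))$. Let $u$ be the atom farthest from $x$. We will see that $z(x')-z(x)$ has norm at most $\delta\|u-x\|$ on the supports of $x$ and $u$. A second stationary point thus requires a perturbation of $z$ that thresholding amplifies by a factor of at least $1/\delta$. Conversely, every such perturbation is produced by some $A$. This reduces the problem to a question about thresholding in $\R^r$.

\section{Theoretical Results}
In this section $x$ is a stationary point with $\card(x)=k\le r$, and $z=z(x)$. We keep the first $r$ entries of $\tx$ and $\tz$, and write $[k]=\{1,\dots,k\}$. All results except Theorem~\ref{thm:gauss} hold for both vectors and matrices.

\subsection{How far apart can stationary points be?}
A \emph{trial} is a pair of vectors $u,w\in\R^r$ with $u\in P(w)$. For $0\le d<1$ its \emph{gain} is
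\begin{equation}
\Gamma_d(u,w)=d^2\|u-\tx\|^2-\|(w-\tz)_T\|^2,\qquad T=[k]\cup\supp(u). \label{eq:gain}
\end{equation}
Let $M_d$ be the supremum of the gains. It is finite, since for each support of $u$ the gain is a strictly concave quadratic in $w_T$. We say that $x$ is \emph{$\delta$-separated} if $\Gamma_\delta(u,w)<0$ for every trial with $u\ne\tx$. Both notions depend only on $G$, $\tx$ and $\tz$.

To state what is sharp, call a non-negative, non-increasing $\zeta\in\R^r$ \emph{dominated} if $\zeta_i=\tz_i$ for $i\le k$ and $\zeta_i\le\tz_i$ for $i>k$. A \emph{comparable instance} is a problem \eqref{eq:relax} with the same $G$ and any $A',b'$, together with a stationary point $y$ that has the same sorted values as $x$ and whose sorted $z$-vector is dominated.

\begin{theorem}\label{thm:main}
Let $G$ be non-decreasing and let $A$ fulfill \eqref{eq:rip}.
\begin{enumerate}
\item[(a)] For every $d\in(\delta,1)$, every stationary point $x'$ adjacent to $x$ fulfills
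\begin{equation}
\|x'-x\|^2\le\frac{M_d}{d^2-\delta^2}. \label{eq:dist}
\end{equation}
\item[(b)] If $x$ is $\delta$-separated, then $x$ is tight and no other stationary point is adjacent to it. In particular, all others have cardinality above $r-k$. Moreover, both \eqref{eq:prob} and \eqref{eq:relax} are strictly smaller at $x$ than at any other point of cardinality at most $r-k$.
\item[(c)] Both statements are sharp. If $x$ is not $\delta$-separated, some comparable instance with RIP constant $\delta$ has a stationary point $y'\ne y$ adjacent to $y$. For every $d\in(0,1)$, $M_d$ is the supremum of $(d^2-\delta'^2)\|y'-y\|^2$ over comparable instances with RIP constant $\delta'<d$ and stationary points $y'$ adjacent to $y$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:main}. Part (c) is a worst case statement, and a particular $A$ may have a unique stationary point that is not separated. It shows that no better guarantee can be drawn from $G$, $\delta$, $\tx$, the first $k$ entries of $\tz$ and upper bounds on the others.

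\subsection{Element Separation for Convex and Concave Penalties}
We now make the theorem explicit. In this subsection $x$ is tight and $1\le k<r$, so that $\tx_i=\tz_i$ for $i\le k$. The proofs are in Appendix~\ref{app:explicit}.

For convex $G$ put $\tau_i=\sqrt{g_i}$, $\tau_0=0$ and $\tau_{n+1}=\infty$. A pair $(S,t)$ is \emph{admissible} if $S\subset[r]$, $t<\infty$ and $\tau_{|S|}\le t\le\tau_{|S|+1}$. Define
\begin{equation}
\begin{split}
H_d(S,t)={}&\sum_{i\in[k]\setminus S}\big(d^2\tz_i^2-(\tz_i-t)_+^2\big)+\sum_{j\in S\setminus[k]}\max_{s\ge t}\big(d^2s^2-(s-\tz_j)^2\big)\\
&-(1-d^2)\sum_{i\in S\cap[k]}(t-\tz_i)_+^2,
\end{split}\label{eq:H}
\end{equation}
where the inner maximum is attained at $s=\max(t,\tz_j/(1-d^2))$. Also let
\[
\gamma(c)=\frac{c}{c+\delta}-c\delta=(1-\delta)^2-\frac{\delta(1-c-\delta)^2}{c+\delta},\qquad 0<c\le1.
\]

\begin{theorem}\label{thm:convex}
Let $G$ be convex.
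\begin{enumerate}
\item[(a)] $M_d$ is the supremum of $H_d$ over admissible pairs. If $g_{k+1}>0$, then $x$ is $\delta$-separated if and only if $H_\delta(S,t)<0$ for all admissible pairs with $S\ne[k]$.
\item[(b)] The point $x$ is $\delta$-separated if, for some integer $\ell\in[k,n]$ and some $c\in[\sqrt{k/\ell},1]$,
\begin{equation}
\tz_k>\frac{\sqrt{g_\ell}}{1-\delta},\qquad \tz_{k+1}<(1-\delta)\sqrt{g_{k+1}},\qquad \tz_{k+1}<\gamma(c)\,\tz_k. \label{eq:new}
\end{equation}
\end{enumerate}
\end{theorem}

Since $g_k\le g_{k+1}$ and $\gamma(1)=1-2\delta+\delta^2/(1+\delta)$, the conditions \eqref{eq:old} imply \eqref{eq:new} with $\ell=k$ and $c=1$. Theorem~\ref{thm:main} therefore contains the main theorem of \cite{ogc}. Larger values of $\ell$ allow every $\delta<1$, because $\gamma(1-\delta)=(1-\delta)^2$. The inequality $\gamma(c)>0$ means $c\delta<1-\delta^2$. This is the range given by the thresholding bound of \cite{shen}, and for $c=1$ it is the bound $\delta<(\sqrt5-1)/2$ of \cite{zhao}.

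For concave penalties the criterion has a closed form, and no separate condition on the gap between $\tz_k$ and $\tz_{k+1}$ is needed.

\begin{theorem}\label{thm:concave}
Let $G$ be finite, strictly increasing and concave on $\{0,\dots,K\}$, and infinite beyond $K$. Suppose that $K\ge r$, or that $K>k$ and $K\ge k/(1-\delta)^2$. Then $x$ is $\delta$-separated if and only if
\begin{align}
(1-\delta)^2\sum_{i=j+1}^k\tz_i^2&>G(k)-G(j) &&\text{for }0\le j<k, \label{eq:c1}\\
\sum_{i=k+1}^j\tz_i^2&<(1-\delta)^2\big(G(j)-G(k)\big) &&\text{for }k<j\le r. \label{eq:c2}
\end{align}
\end{theorem}

For $G(j)=\mu j$ these conditions say that no $\tz_i$ lies in $[(1-\delta)\sqrt\mu,\sqrt\mu/(1-\delta)]$. Without a hard constraint, this was known to exclude other sparse stationary points \cite{ocal}. The theorem shows that the same condition remains exact under a hard constraint $K\ge k/(1-\delta)^2$. Section~\ref{sec:examples} shows that this bound on $K$ cannot be lowered.

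\subsection{Dense Points and Hard Constraints}
The next result replaces adjacency by a condition on the objective value, which is the quantity that a descent method controls.

\begin{corollary}\label{cor:dense}
Let $s=\lfloor(r-k)/2\rfloor$. Suppose that $G(s+1)=\infty$ and put $\Lambda=\infty$, or suppose that $G$ is convex and put $\Lambda=G(s)$. Then \eqref{eq:dist} holds for every stationary point with $F(x')<\Lambda$. If $x$ is $\delta$-separated, no other stationary point has a value below $\Lambda$. If also $F(x)<\Lambda$, then $x$ is the unique global minimizer of both \eqref{eq:prob} and \eqref{eq:relax}.
\end{corollary}
\begin{proof}
A point with $F(x')<\Lambda$ has a decomposition whose atoms have cardinality at most $s$. This is immediate in the first case and is Lemma~\ref{lem:balanced} in the second. Such a point is adjacent to $x$, so Theorem~\ref{thm:main} applies.

Now let $F(y)\le F(x)<\Lambda$. By \eqref{eq:var}, some atom $u$ of $y$ has $G(\card(u))+\|u-y\|^2\le F(x)$. Hence $\card(u)\le s$ and $\|Au\|\le\|b\|+(1+\|A\|)\sqrt{F(x)}$, so \eqref{eq:rip} bounds $u$ and therefore $y$. Thus $F$ has a global minimizer. Any minimizer is stationary and equals $x$. Finally, \eqref{eq:prob} is at least $F$ everywhere, with equality at the tight point $x$.
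\end{proof}

In particular, with a hard constraint $\card\le K$ and RIP of order $2K+k$, Theorem~\ref{thm:main} applies to \emph{all} stationary points, whatever the size of $\|A\|$. We close the section with two consequences for noisy data $b=Ay+\epsilon$, where $\card(y)=k\ge1$.

\begin{corollary}\label{cor:noise}
Let $G(j)=\mu j$ for $j\le K$ and $G(j)=\infty$ for $j>K$. Suppose that $K>k$, $K\ge k/(1-\delta)^2$, $r\ge2K+k$ and
\[
\|\epsilon\|<\frac{(1-\delta)\sqrt\mu}{\sqrt{1+\delta}},\qquad \tilde y_k>\frac{\sqrt\mu}{1-\delta}+\frac{2\|\epsilon\|}{\sqrt{1-\delta}}.
\]
Then the best least squares fit $o$ of cardinality at most $k$ is the only stationary point of \eqref{eq:relax}.
\end{corollary}
\begin{proof}
A best fit $o$ exists by \eqref{eq:rip}, and $\|Ao-b\|\le\|\epsilon\|$. Hence $\|o-y\|\le2\|\epsilon\|/\sqrt{1-\delta}$ and $\tilde o_k>\sqrt\mu/(1-\delta)$. Let $E=A^T(b-Ao)$. By first order optimality, $E$ and $o$ have disjoint supports, or orthogonal row and column spaces. Also $\tilde E_1\le\sqrt{1+\delta}\,\|\epsilon\|<(1-\delta)\sqrt\mu$. Therefore $o\in P(o+E)=P(z(o))$, and \eqref{eq:c1} and \eqref{eq:c2} hold. Apply Theorem~\ref{thm:concave} and Corollary~\ref{cor:dense}.
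\end{proof}

With a concave penalty, the method also gives a bound that needs no lower limit on the elements of $y$.

\begin{theorem}\label{thm:gauss}
In the vector case, let $\epsilon\sim N(0,\sigma^2I)$ and $r\ge2K+k$. Let $\theta>0$ be such that $\kappa=1-\theta-\delta-\sqrt{k/K}>0$, and put $\sigma_0=\sigma\sqrt{1+\delta}/\theta$. Take
\[
\sqrt{g_i}=\sigma_0\big(1+\sqrt{2\log(2en/i)}\big)\ \text{ for }i\le K,\qquad g_i=\infty\ \text{ for }i>K.
\]
Let $y_{\rm weak}$ consist of the elements with $|y_i|\le\sqrt{g_k}/\theta$. For $t>0$, with probability at least $1-2e^{-t^2/2}$, every stationary point $x'$ fulfills
\[
\kappa\|x'-y\|\le(1-\theta)\|y_{\rm weak}\|+\sigma_0(4\sqrt k+2t).
\]
\end{theorem}

The proof is in Appendix~\ref{app:gauss}. The penalty does not involve $k$. Without weak elements, the squared error is $O(\sigma^2k)$ for fixed $\kappa,\theta,t$. In general $\|y_{\rm weak}\|\le\sqrt{kg_k}/\theta$. Hence if $\delta\to0$, $k/K\to0$ and $\theta\to1$ slowly enough, the squared error is at most $(2+o(1))\sigma^2k\log(n/k)$ with probability tending to one. Such rates, and the minimax constant $2$, are known for other estimators \cite{su,feng,ndaoud}. Here they hold at every stationary point of \eqref{eq:relax}.

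\section{Examples}\label{sec:examples}
\paragraph{Elements near a threshold.} Let $G(j)=\mu j$ and let $x$ be tight. It suffices to take $t=\sqrt\mu$ in \eqref{eq:H}, which gives
\[
M_d=\sum_{i\le k}\big(d^2\tz_i^2-(\tz_i-\sqrt\mu)^2\big)_++\sum_{k<j\le r}\Big(\max_{s\ge\sqrt\mu}\big(d^2s^2-(s-\tz_j)^2\big)\Big)_+ .
\]
Only elements in $((1-d)\sqrt\mu,\sqrt\mu/(1-d))$ contribute, each by at most $d^2\mu/(1-d^2)$. If there are $N$ of them, \eqref{eq:dist} confines the adjacent stationary points to a ball of radius $O(\sqrt{N\mu})$. A single such element can make \eqref{eq:old} fail.

\paragraph{The size of the hard constraint.} Let $G$ be as in Corollary~\ref{cor:noise}, but with $(1-\delta)^2K<k\le K$ and $r\ge k+K$. Then $c=\sqrt{k/K}>1-\delta$ and $\gamma(c)<(1-\delta)^2$. Choose $a>\sqrt\mu/(1-\delta)$ so close to this bound that $\eta=\max(\gamma(c),0)\,a<(1-\delta)\sqrt\mu$. Let $\tz$ have $k$ entries $a$, then $K$ entries $\eta$, then zeros, and let $\tx=\tz_{[k]}$. Conditions \eqref{eq:c1} and \eqref{eq:c2} hold.

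The pair $S=\{k+1,\dots,k+K\}$, $t=ca/(c+\delta)$ is admissible, since $t>(1-\delta)a>\sqrt\mu$. From $c(a-t)=\delta t$ and $t-\gamma(c)a=c\delta a$ we get
\[
H_\delta(S,t)\ge K\big(c^2\delta^2a^2-(t-\eta)^2\big)\ge0.
\]
So $x$ is not separated. Thus the bound $K\ge k/(1-\delta)^2$ is sharp, and the factor $\gamma(c)$ in \eqref{eq:new} cannot be increased when $c=\sqrt{k/\ell}>1-\delta$ and $\gamma(c)\ge0$.

\paragraph{The order of the RIP.} Let $n=3$, $G(1)=0$ and $G(2)=\infty$, so that $K=1$. Let the columns of $A$ be three unit vectors in $\R^2$ at angles of $120^\circ$, and let $b$ be the first column. RIP of order $2$ holds with $\delta=1/2$. The point $x=z=(1,0,0)$ is separated, since $\gamma(1)=1/6>0$.

Yet $x'=(0,-\frac13,-\frac13)$ is stationary. Indeed $z(x')=(\frac23,-\frac23,-\frac23)$, and $x'$ is the midpoint of two elements of $P(z(x'))$. The order $2K+k$ therefore cannot in general be replaced by $2K+k-1$.

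\section{Conclusions}
We have given a sharp distance bound and an exact worst case uniqueness criterion for the stationary points of the quadratic envelope of any non-decreasing cardinality or rank penalty. They hold for every RIP constant below one and, under a hard constraint, for all stationary points. We evaluated the criterion for convex and concave penalties. For other $G$ it remains an optimization problem in $\R^r$, and we do not know whether it can always be decided efficiently.

\appendix
\section{Preliminaries on Envelopes, Atoms and Blocks}\label{app:prelim}
The function $f$ is lower semi-continuous and grows superlinearly. The convex hull of such a function is closed, and the infimum over convex combinations that defines it is attained \cite[Corollary 3.47]{rw}. Since $G(1)<\infty$, the envelope $f^{**}$ is finite and continuous. So every $x$ has a decomposition, and
\begin{equation}
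\reg(x)=\sum_j\lambda_j\big(G(\card(u^j))+\|u^j-x\|^2\big)\ge0. \label{eq:var}
\end{equation}

The functions $f-2\skal{w,\cdot}$ and $f^{**}-2\skal{w,\cdot}$ have the same minimum. The first is minimized on $P(w)$, and the second at the points $x$ with $2w\in\partial f^{**}(x)$. Consequently:
\begin{itemize}
\item If $2w\in\partial f^{**}(x)$, every atom of $x$ lies in $P(w)$.
\item Any convex combination of elements of $P(w)$ is a decomposition of a point $x$ with $2w\in\partial f^{**}(x)$.
\end{itemize}

For matrices we use \cite[Theorem 2.4 and Corollary 2.5]{lewis}. We have $f^{**}(x)=f^{**}(\tx)$. Moreover, $2w\in\partial f^{**}(x)$ if and only if $2\tilde w\in\partial f^{**}(\tx)$ and $x,w$ have ordered singular value decompositions with the same orthogonal factors. The same holds for vectors, with a common signed permutation. In particular $u\in P(w)$ implies $\tilde u\in P(\tilde w)$.

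By the Eckart--Young theorem, the minimum in \eqref{eq:P} equals $\|w\|^2-\max_m(\sum_{i\le m}\tilde w_i^2-G(m))$. The relation $u\in P(w)$ is therefore preserved when vectors are padded with zeros or placed on the diagonal of a matrix.

\begin{lemma}\label{lem:block}
Let $\Pi$ be the orthogonal projection onto a block $L$.
\begin{enumerate}
\item[(i)] The atoms of a point of $L$ lie in $L$. Hence the envelope formed within $L$ is the restriction of $f^{**}$.
\item[(ii)] If $u\in L\cap P(w)$, then $u\in P(\Pi w)$.
\end{enumerate}
\end{lemma}
\begin{proof}
The projection does not increase cardinality. So $f(\Pi u^j)<f(u^j)$ for an atom outside $L$, and projecting the decomposition would lower its value. This proves (i).

For (ii), note that projecting $v$ onto $L$ does not increase $G(\card(v))+\|v-\Pi w\|^2$. On $L$, this function differs from the objective in \eqref{eq:P} by a constant.
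\end{proof}

\begin{lemma}\label{lem:balanced}
If $G$ is convex and $\reg(y)<G(s)$, then $y$ has a decomposition whose atoms have cardinality at most $s$.
\end{lemma}
\begin{proof}
A decomposition of $\tilde y$ lifts to one of $y$ through the singular value decomposition, so we may assume that $y$ is a vector. Choose $2w\in\partial f^{**}(y)$. The set $P(w)$ is finite. Among the convex combinations of its elements that equal $y$, take one that minimizes $\sum_j\lambda_j\card(u^j)^2$.

Suppose that two atoms have $\card(u)\ge\card(v)+2$. Move an element of $u$ that lies outside $\supp(v)$ over to $v$, obtaining $u'$ and $v'$. Then $u'+v'=u+v$, and $f(u')+f(v')\le f(u)+f(v)$ by convexity of $G$. Thus $u',v'\in P(w)$. Shifting a little weight from $u,v$ to $u',v'$ contradicts minimality.

The cardinalities therefore differ by at most one. If one of them exceeded $s$, all would be at least $s$, and \eqref{eq:var} would give $\reg(y)\ge G(s)$.
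\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
We need three lemmas. The first replaces a stationary point by a single atom.

\begin{lemma}\label{lem:atom}
Let $x$ be any point, and let $x'$ be stationary and adjacent to $x$. In a decomposition that shows adjacency, let $u$ be an atom farthest from $x$. Let $\Pi$ project onto the smallest block $L$ containing $x$ and $u$, and put $w=\Pi z(x')$. Then
\[
u\in P(w),\qquad \|x'-x\|\le\|u-x\|,\qquad \|w-\Pi z(x)\|\le\delta\|u-x\|.
\]
\end{lemma}
\begin{proof}
The first claim follows from Lemma~\ref{lem:block}, and the second from convexity of the norm.

Let $Q=I-A^TA$. On a block of order $r$, \eqref{eq:rip} shows that the symmetric form $\skal{v,Qv'}$ has norm at most $\delta$. For each atom $u^j$, some block of order $r$ contains $x$, $u$ and $u^j$, and hence also $L$. For $v\in L$ we therefore have
\[
\skal{v,z(x')-z(x)}=\sum_j\lambda_j\skal{v,Q(u^j-x)}\le\delta\|v\|\sum_j\lambda_j\|u^j-x\|\le\delta\|v\|\|u-x\|.
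\]
Take $v=w-\Pi z(x)$.
\end{proof}

From now on $x$ is stationary. We write $\Gamma_d^\zeta$ for the gain \eqref{eq:gain} with $\tz$ replaced by $\zeta$.

\begin{lemma}\label{lem:dom}
\begin{enumerate}
\item[(i)] If $\Pi$ projects onto a block containing $x$, then $x$ and $\Pi z$ have a common ordered decomposition, and the sorted vector of $\Pi z$ is dominated.
\item[(ii)] If $\zeta$ is dominated, then $\Gamma^\zeta_d\le M_d$ for all trials. If also $x$ is $\delta$-separated, then $\Gamma^\zeta_\delta(u,w)<0$ whenever $u\ne\tx$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) This is clear for vectors. For matrices, use the common decomposition of $x$ and $z$ to write $z=z_1+z_2$, where $z_1$ contains the first $k$ singular triplets. Their singular vectors span the column and row spaces of $x$, so $\Pi z_1=z_1$.

The matrix $\Pi z_2$ is $z_2$ multiplied on both sides by orthogonal projections that fix these spaces. Its column and row spaces are therefore still orthogonal to those of $x$, and its singular values are at most those of $z_2$.

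(ii) Let $(u,w)$ be a trial and $S=\supp(u)$. For $j\in S\setminus[k]$, replace $u_j=w_j$ by $|w_j|+\tz_j-\zeta_j$. Increasing magnitudes on an optimal set keeps it optimal, so this gives a trial $(u',w')$ with the same support. For these $j$ we have $|u'_j|\ge|u_j|$ and $|w'_j-\tz_j|\le|w_j-\zeta_j|$. Hence $\Gamma_d(u',w')\ge\Gamma^\zeta_d(u,w)$. If $u'=\tx$, then $S\subset[k]$ and $u=u'$.
\end{proof}

\begin{lemma}\label{lem:perm}
Let $U_1,V_1,U_2,V_2$ be orthogonal $r\times r$ matrices. There is a random signed permutation matrix $\Sigma$ such that, for all $\alpha,\beta\in\R^r$,
\[
\|U_1\operatorname{diag}(\alpha)V_1^T-U_2\operatorname{diag}(\beta)V_2^T\|^2=\mathbb E\|\alpha-\Sigma\beta\|^2.
\]
\end{lemma}
\begin{proof}
The inner product of the two matrices is $\alpha^TC\beta$, where $C_{ij}=(U_1^TU_2)_{ij}(V_1^TV_2)_{ij}$. It suffices to arrange that $\mathbb E\Sigma=C$. We have $|C_{ij}|\le B_{ij}$, where
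\[
B_{ij}=\tfrac12\big((U_1^TU_2)_{ij}^2+(V_1^TV_2)_{ij}^2\big)
\]
is doubly stochastic. By Birkhoff's theorem, $B$ is the mean of a random permutation matrix. Multiply its $(i,j)$ entry by an independent sign with mean $C_{ij}/B_{ij}$ whenever $B_{ij}>0$.
\end{proof}

\begin{proof}[Proof of (a) and (b)]
Take $u,w,\Pi$ from Lemma~\ref{lem:atom}. Enlarge $L$ to a block isometric to $\R^r$ or $\R^{r\times r}$, keeping $\Pi$ unchanged. In this block the pairs $(x,\Pi z)$ and $(u,w)$ each have a common ordered decomposition. The sorted vector $\zeta$ of $\Pi z$ is dominated.

Lemma~\ref{lem:perm} gives a random signed permutation with
\[
\mathbb E\|\Sigma\tilde u-\tx\|^2=\|u-x\|^2,\qquad \mathbb E\|\Sigma\tilde w-\zeta\|^2=\|w-\Pi z\|^2.
\]
For vectors a single signed permutation does this. Each pair $(\Sigma\tilde u,\Sigma\tilde w)$ is a trial. Restricting a vector to $T$ does not increase its norm, so
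\begin{equation}
\mathbb E\,\Gamma_d^\zeta(\Sigma\tilde u,\Sigma\tilde w)\ge d^2\|u-x\|^2-\|w-\Pi z\|^2\ge(d^2-\delta^2)\|u-x\|^2. \label{eq:key}
\end{equation}
The left side is at most $M_d$ by Lemma~\ref{lem:dom}, and $\|x'-x\|\le\|u-x\|$. This proves (a).

Now let $x$ be separated and take $d=\delta$. The mean in \eqref{eq:key} is non-negative. Each gain is non-positive, and it is negative unless $\Sigma\tilde u=\tx$. Thus $\Sigma\tilde u=\tx$ almost surely, and $u=x$. Since $u$ was a farthest atom, all atoms equal $x$. Hence $x'=x$, and applying the argument to $x'=x$ shows that $x$ is tight.

Finally let $\card(y)\le r-k$. Choose a block $L$ isometric to $\R^r$ or $\R^{r\times r}$ that contains $x$ and $y$, and let $\Pi$ now project onto it. By Lemma~\ref{lem:block}, the restriction of $F$ to $L$ is again of the form \eqref{eq:relax}, and $x$ is stationary for it with $z$-vector $\Pi z$. By Lemma~\ref{lem:dom}, $x$ is separated for this problem. All points of $L$ are adjacent to $x$, so $x$ is its only stationary point.

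On $L$ the function $F$ is continuous and coercive, by \eqref{eq:rip} and \eqref{eq:var}. It therefore has a minimizer, which must be $x$. Thus $F(y)>F(x)$ for $y\ne x$. The same holds for \eqref{eq:prob}, since $x$ is tight.
\end{proof}

\begin{proof}[Proof of (c)]
Let $(u,w)$ be a trial with $u\ne\tx$. Put $h=u-\tx$, $v=(w-\tz)_T$ and $\delta_0=\|v\|/\|h\|$, and suppose that $\delta_0<1$. Embed these vectors in the original space by padding with zeros, and on the diagonal in the matrix case.

There is a symmetric operator $Q$ of norm $\delta_0$ with $Qh=v$, namely $\delta_0$ times a reflection or the identity. Define
\[
A'=(I-Q)^{1/2},\qquad b'=(A')^{-1}(\tz_T-Q\tx).
\]
Then $A'$ has RIP of every order with constant $\delta_0$. For this problem $z(y)=\tz_T+Q(y-\tx)$, so $z(\tx)=\tz_T$ and $z(u)=w_T$.

By Lemma~\ref{lem:block}, $u\in P(w_T)$, so $u$ is stationary. The atoms of $\tx$ are supported in $[k]$ and lie in $P(\tz)$, hence in $P(\tz_T)$. So $\tx$ is stationary too. We have obtained a comparable instance with two adjacent stationary points, and
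\[
(d^2-\delta_0^2)\|u-\tx\|^2=\Gamma_d(u,w).
\]

If $x$ is not $\delta$-separated, some trial with $u\ne\tx$ has $\delta_0\le\delta$. This proves the first claim.

For the second, the supremum is at most $M_d$ by (a) and Lemma~\ref{lem:dom}. It is non-negative, as is seen from $A'=I$, $b'=\tz$ and $y'=y=\tx$. Every trial with positive gain has $u\ne\tx$ and $\delta_0<d$, and is realized by the construction above. Hence the supremum equals $M_d$.
\end{proof}

\section{Proofs of Theorems~\ref{thm:convex} and~\ref{thm:concave}}\label{app:explicit}
For a trial with support $S$ we write $D=[k]\setminus S$, $N=S\setminus[k]$, $p=|D|$, $q=|N|$ and $m=|S|=k-p+q$. Since $x$ is tight,
\begin{equation}
\Gamma_d=\sum_{i\in D}\big(d^2\tz_i^2-(w_i-\tz_i)^2\big)+\sum_{j\in N}\big(d^2w_j^2-(w_j-\tz_j)^2\big)-(1-d^2)\sum_{i\in S\cap[k]}(w_i-\tz_i)^2. \label{eq:expand}
\end{equation}
If $S=[k]$ and $u\ne\tx$, the gain is negative. Only $S\ne[k]$ therefore matters for separation. The following estimate compares a dropped element with an added one.

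\begin{lemma}\label{lem:swap}
If $0<c\le1$, $a>0$, $0\le\eta<\gamma(c)a$ and $\omega\le s$, then
\[
c^2\big(\delta^2a^2-(a-\omega)^2\big)+\delta^2s^2-(s-\eta)^2<0.
\]
\end{lemma}
\begin{proof}
Put $\rho=1-\delta^2$. The expression is strictly concave in $(\omega,s)$, with unconstrained maximizer $(a,\eta/\rho)$. Since $\gamma(c)\le(1-\delta)^2\le\rho$, this point violates $\omega\le s$. The constrained maximum therefore has $\omega=s=t$, where the expression equals
\[
-(c^2+\rho)t^2+2(c^2a+\eta)t-(c^2\rho a^2+\eta^2).
\]
This is negative for all $t$ if the following quantity is positive:
\[
(c^2+\rho)(c^2\rho a^2+\eta^2)-(c^2a+\eta)^2=\big[(c+\delta)\eta-c(\rho-c\delta)a\big]\big[(c-\delta)\eta-c(\rho+c\delta)a\big].
\]
The first factor is $(c+\delta)(\eta-\gamma(c)a)<0$, and the second is no larger than the first.
\end{proof}

\subsection{Convex penalties}
\begin{proof}[Proof of Theorem~\ref{thm:convex}]
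(a) A set $S$ is optimal for $w$ if and only if, for some admissible $(S,t)$, we have $|w_i|\ge t$ on $S$ and $|w_i|\le t$ off $S$. For necessity, let $t$ be the largest of $\tau_m$ and the magnitudes off $S$, and compare $S$ with the sets obtained by adding, removing or exchanging one index. For sufficiency, note that $S$ maximizes both $\|w_{S'}\|^2-t^2|S'|$ and $t^2|S'|-G(|S'|)$ over all $S'$.

Maximizing each term of \eqref{eq:expand} under these constraints gives $H_d(S,t)$. So every gain is bounded by a value of $H_d$. Conversely, the termwise maximizers, extended by zero, give a trial $(w_S,w)$ with gain at least $H_d(S,t)$. This proves the formula for $M_d$.

Suppose that $g_{k+1}>0$ and $S\ne[k]$. Then this trial has $w_S\ne\tx$, because either $S$ misses an index of $[k]$, or $m>k$ and $t>0$. The criterion follows.

(b) The second condition in \eqref{eq:new} gives $g_{k+1}>0$. Let $(S,t)$ be admissible with $S\ne[k]$. Let $\alpha$ and $\beta$ be the largest terms of the first and second sums in $H_\delta(S,t)$, when these sums are non-empty. Then $H_\delta\le p\alpha+q\beta$, omitting absent terms. If both are present, Lemma~\ref{lem:swap} with $a=\tz_i$, $\eta=\tz_j$ and $\omega=\min(t,\tz_i)$ gives $c^2\alpha+\beta<0$.

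Suppose that $p\ge1$ and $\alpha\ge0$. Then $\tau_{m+1}\ge t\ge(1-\delta)\tz_k>\tau_\ell$, so $m\ge\ell$. Hence $q\ge\ell-k+p\ge p\ell/k$. It follows that $p\le c^2q$ and $H_\delta\le q(c^2\alpha+\beta)<0$.

Otherwise, suppose that $q\ge1$ and $\beta\ge0$. Then $\tau_m\le t\le\tz_{k+1}/(1-\delta)<\tau_{k+1}$, so $m\le k$ and $p\ge q$. Since $\alpha<0$, we again get $H_\delta\le q(c^2\alpha+\beta)<0$.

In the remaining case all terms of the first two sums are negative, and there is at least one.
\end{proof}

\subsection{Concave penalties}
\begin{proof}[Proof of Theorem~\ref{thm:concave}]
We work in $\R^r$ and may replace $K$ by $\min(K,r)$. For $0\le i<j\le K$, let $\bar g(i,j)=(G(j)-G(i))/(j-i)$. By concavity, $\bar g$ is non-increasing in both arguments.

\emph{Sufficiency.} Consider a trial with $S\ne[k]$. Let $a$ and $\omega$ be the root mean squares of $\tz$ and $w$ on $D$. Let $\eta$ and $s$ be those of $\tz$ and $w$ on $N$. By \eqref{eq:expand} and the triangle inequality,
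\[
\Gamma_\delta\le p\alpha+q\beta,\qquad \alpha=\delta^2a^2-(a-\omega)^2,\quad \beta=\delta^2s^2-(s-\eta)^2.
\]
If $p\ge1$, then \eqref{eq:c1} and the ordering of $\tz$ give $(1-\delta)^2a^2>\bar g(k-p,k)$.

If $q\ge1$, put $j=\min(k+q,K)>k$. Then \eqref{eq:c2} gives $\eta^2<(1-\delta)^2\bar g(k,j)$. Comparing $S$ with $S\cap[k]$ gives $s^2\ge\bar g(k-p,m)\ge\bar g(k,j)$. Thus $\eta<(1-\delta)s$ and $\beta<0$. This settles the case $p=0$.

Let $p\ge1$ and $m<K$, and put $h=\min(p,K-m)$. Adding to $S$ the $h$ indices of $D$ with the largest $|w_i|$ is no improvement. Since $m\ge k-p$ and $m+h\ge k$, this gives
\begin{equation}
\omega^2\le\bar g(m,m+h)\le\bar g(k-p,k)<(1-\delta)^2a^2. \label{eq:omega}
\end{equation}
Hence $\alpha<0$ and $\Gamma_\delta<0$.

Let $p\ge1$ and $m=K$. Then $K<r$, so $k\le(1-\delta)^2K$. As $q=K-k+p\ge pK/k$, we have $p\le(1-\delta)^2q$. Exchanging indices shows that $\omega\le s$. Moreover,
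\[
\eta^2<(1-\delta)^2\bar g(k,j)\le(1-\delta)^2\bar g(k-p,k)<(1-\delta)^4a^2.
\]
Lemma~\ref{lem:swap} with $c=1-\delta$ gives $(1-\delta)^2\alpha+\beta<0$. If $\alpha\ge0$, it follows that $\Gamma_\delta\le q((1-\delta)^2\alpha+\beta)<0$. If $\alpha<0$, both terms are negative.

\emph{Necessity.} If \eqref{eq:c1} fails, then $[j]$ is optimal for $(1-\delta)\tx$ for some $j<k$. Raise the first $j$ elements of this vector to $\tz_1,\dots,\tz_j$. The set $[j]$ stays optimal, and the resulting trial has $u\ne\tx$ and gain $0$.

If \eqref{eq:c2} fails, let $w_i=\tz_i$ for $i\le k$ and $w_i=\tz_i/(1-\delta)$ for $i>k$. Put $V(S)=\|w_S\|^2-G(|S|)$. The maximum of $V([j])$ over $k\le j\le r$ is attained at some $j$ with $k<j\le K$. Set $w_i=0$ for $i>j$.

For $S\subset[j]$, tightness gives $V(S\cap[k])\le V([k])$. Concavity of $G$ and the ordering of $\tz$ then give
\[
V(S)\le V(S\cup[k])+V(S\cap[k])-V([k])\le V(S\cup[k])\le V([j]).
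\]
Indices above $j$ cannot increase $V$. Hence $(w,w)$ is a trial, and its gain is $0$. Finally $w\ne\tx$, since $\sum_{i>k}w_i^2\ge G(j)-G(k)>0$.
\end{proof}

\section{Proof of Theorem~\ref{thm:gauss}}\label{app:gauss}
\begin{proof}
Put $\xi=A^T\epsilon$, $Y=\supp(y)$ and $\nu_i=1+\sqrt{2\log(2en/i)}$. For a fixed set $J$ of size $q\le K$, \eqref{eq:rip} and Gaussian concentration give
\[
\Pr\big(\|\xi_J\|>\theta\sigma_0(\sqrt q+s)\big)\le e^{-s^2/2},\qquad s\ge0.
\]
Take $s=\sqrt{2q\log(2en/q)}+t$ and sum over $J$ and $q$, using $\binom nq\le(en/q)^q$. Apply the bound also to $Y$ with $s=t$. Since $q\log(1+k/q)\le k$, with probability at least $1-2e^{-t^2/2}$ we have
\begin{equation}
\|\xi_Y\|\le\theta\sigma_0(\sqrt k+t),\qquad \|\xi_J\|\le\theta\sigma_0\big(\sqrt q\,\nu_{k+q}+\sqrt{2k}+t\big) \label{eq:event}
\end{equation}
for all $J$ with $|J|=q\le K$.

Let $x'$ be stationary. It is adjacent to $y$, and $z(y)=y+\xi$. Lemma~\ref{lem:atom} gives $u\in P(w)$, with support $S$ of size $m\le K$, such that
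\[
\Delta:=\|u-y\|\ge\|x'-y\|,\qquad w=y+\xi_{Y\cup S}+v,\qquad \|v\|\le\delta\Delta.
\]
We estimate $u-y$ on four disjoint sets.

On $C=S\cap Y$ we have $\|(u-y)_C\|\le\|\xi_C\|+\|v_C\|$.

Let $N=S\setminus Y$ and $q=|N|$. Comparing $S$ with $C$ gives $\|w_N\|^2\ge q\sigma_0^2\nu_{k+q}^2$, because $m\le k+q$ and $\nu_i$ decreases. Since $u_N=w_N=\xi_N+v_N$, \eqref{eq:event} gives
\[
(1-\theta)\|u_N\|\le\|v_N\|+\theta\sigma_0(\sqrt{2k}+t).
\]

Let $B$ be the set of $i\in Y\setminus S$ with $|y_i|>\sqrt{g_k}/\theta$, and suppose that it is non-empty. If $m=K$, then $q\ge K-k+|B|\ge|B|K/k$. Exchanging indices then gives $\|w_B\|\le\sqrt{k/K}\,\|w_N\|\le\sqrt{k/K}\,\Delta$.

If $m<K$, the argument for \eqref{eq:omega} with $h=\min(|B|,K-m)$ gives $\|w_B\|^2\le|B|\,\bar g(m,m+h)\le G(|B|)$. Also $\sum_{i\le k}(\nu_i-\nu_k)^2\le2\sum_{i\le k}\log(k/i)\le2k$. Hence
\[
\|w_B\|\le\sqrt{|B|g_k}+\sigma_0\sqrt{2k}\le\theta\|y_B\|+\sigma_0\sqrt{2k}.
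\]
In both cases, $y_B=w_B-\xi_B-v_B$ yields
\[
(1-\theta)\|y_B\|\le\|\xi_B\|+\|v_B\|+\sigma_0\sqrt{2k}+\sqrt{k/K}\,\Delta.
\]

On the rest of $Y\setminus S$, the norm of $u-y$ is at most $\|y_{\rm weak}\|$.

The triangle inequality in $\R^4$ combines the four estimates into
\[
(1-\theta)\Delta\le\|v\|+\|\xi_Y\|+\theta\sigma_0(\sqrt{2k}+t)+\sigma_0\sqrt{2k}+\sqrt{k/K}\,\Delta+(1-\theta)\|y_{\rm weak}\|.
\]
The result follows from $\|v\|\le\delta\Delta$, \eqref{eq:event} and $1+2\sqrt2<4$.
\end{proof}

\end{document}
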